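\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Lemma}[Proposition]{Lemma}
\numberwithin{equation}{section}

\title{The miss stream of LRU caches with Shot Noise request processes:\\ bursts, long memory and overflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the requests that a Least Recently Used (LRU) cache of fixed size $C\geq2$ forwards to the repository, under a Shot Noise Model with finite request rate. We do not use Che's approximation. We show that the number of misses per time unit always has $C+1$ finite moments, and we give a necessary and sufficient condition for its long-range dependence. The miss count obeys a functional central limit theorem in the short-range case, and is asymptotically an explicit Poisson shot noise in the long-range case. For demand volumes with a Pareto tail of index $\alpha$ and a power-law popularity profile of exponent $\beta$, the threshold is $\alpha\beta=2$, and below it the limit law is $\alpha\beta$-stable. For such volumes we also compute the tail exponent of the backlog on the link to the repository, for all but finitely many link capacities above the mean load. If the profile decays faster than every power, the exponent is $(C+1)\alpha-1$ and no caching policy does better. Finally, under further assumptions, we obtain a central limit theorem and the backlog exponent for feed-forward networks of caches.
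\end{abstract}

\section{Introduction}

A cache is installed to protect the links and servers behind it. These resources see only the miss stream, i.e. the requests that the cache cannot serve. To dimension them one needs to know how this stream fluctuates and how likely it is to overload them.

The mean of the miss stream of a Least Recently Used (LRU) cache is well understood. Che's approximation \cite{che}, which goes back to Fagin \cite{fagin}, predicts it accurately, and has been justified for static catalogues in \cite{fagin,fricker,jiang}. For the Shot Noise Model (SNM) of \cite{ahmed,traverso}, in which contents appear, attract requests and fade, Leonardi and Torrisi \cite{LT} proved a law of large numbers, a central limit theorem and large deviations for the cache eviction time, and bounded the error on the ``hit'' probability. Olmos, Graham and Simonian \cite{OGS} expanded this error in inverse powers of the cache size.

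Much less is known beyond the mean, and an exact description of the miss stream is regarded as out of reach in \cite{LT}. The miss sequence of a large cache under independent references is approximated in \cite{JK}, worst-case deterministic bounds are given in \cite{RK}, and the effect of a cache on self-similar traffic is simulated in \cite{bai}. The question is pressing under the SNM. With the Pareto demand volumes used in \cite{LT}, the number of requests in a time unit may have infinite variance. Limit theorems for such input processes are available \cite{fay,KMS}, but they rely on the independence of the contents, which the cache destroys.

In this paper we develop a fluctuation theory for the miss stream of the true LRU cache, at a fixed size $C\geq2$. For every SNM with finite request rate we prove that the number of misses in a time unit has $C+1$ finite moments (Proposition \ref{p:burst}). We determine the order of the variance of the miss count over long intervals, and show that the miss stream is long-range dependent if and only if the time for which a content stays active has infinite second moment. Otherwise the miss count satisfies a functional central limit theorem, however heavy the tail of the volumes is (Proposition \ref{p:var}).

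We then consider volumes with a Pareto tail of index $\alpha>1$ and the popularity profile $(1+t)^{-\beta}$, $\beta>1$. We prove an $\alpha\beta$-stable limit theorem with an explicit scale when $\alpha\beta<2$ (Proposition \ref{p:stable}). We also show that the backlog on a link of capacity $c$ behind the cache exceeds $x$ with probability $x^{-\zeta(c)+o(1)}$, where
\[
\zeta(c)=\min\{k(c)(\alpha\beta-1),\ (C+1)\alpha-1\}
\]
and $k(c)\leq C+1$ is the least number of permanently popular contents able to overload the link. This holds for all $c$ above the mean load, with at most $C$ exceptions (Proposition \ref{p:ld} and Corollary \ref{c:backlog}). For rapidly decaying profiles only the second term remains, and LRU has the best exponent among all policies. Lastly, we extend the central limit theorem to feed-forward networks in which every route has a cache of size at least $3$, and the backlog exponent to feed-forward networks under profiles of bounded support (Proposition \ref{p:net}).

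To the best of our knowledge, these are the first results of this kind for the output of a cache. The principle that a heavy-tailed system overflows through the least sufficient number of large inputs is well known in queueing theory \cite{FK,ZBM}. The difficulty here is that the loads of different contents do not add.

\section{System description and motivations}

We consider a cache with room for $C$ contents of equal size. A request for a stored content is a ``hit''. Any other request is a ``miss'' and causes a download from a repository, which is treated as instantaneous as far as the cache is concerned. Under LRU the cache holds the $C$ most recently requested contents. We write $M(B)$ for the number of misses in a set of times $B$, and $M(n):=M((0,n])$. If the downloads are offered to a link that serves $c$ contents per time unit, its stationary backlog is
\[
W:=\sup_{t\geq0}\,\{M((-t,0])-ct\}.
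\]
Some of our lower bounds hold for an \emph{arbitrary policy}. By this we mean any rule that stores at most $C$ contents, even one that prefetches or knows the future; $M$ then counts downloads. The only property we use is that an interval in which $C+1$ distinct contents are requested contains a download.

Che's approximation evicts each content a constant time $t_C$ after its last request, so that different contents miss independently. This removes two mechanisms. A content that stays popular for a long time occupies a position and causes misses of \emph{other} contents, even if it never misses itself. Moreover, $C+1$ very popular contents keep evicting each other, and may then generate arbitrarily many misses in a short time. We shall see that the first mechanism changes the scale of the long-range fluctuations, and that the second one changes exponential tails into polynomial tails.

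\section{Shot Noise Model and miss stream analysis}

Contents are introduced at the points $\xi_i$ of a Poisson process on $\R$ with intensity $\lambda>0$. They carry independent marks $Z_i$ distributed as $Z$. Given these variables, the request times of the contents form independent Poisson processes $\omega_i$ with intensities $h(t-\xi_i,Z_i)$, where $h\geq0$ is measurable and vanishes at negative times. Let $N$ be the set of requests of a content introduced at time $0$. Throughout this section we assume
\[
C\geq2\qquad\text{and}\qquad0<\rho:=\lambda\EE|N|<\infty.
\]
We identify a content with its finite set of requests. The non-empty $\omega_i$ form a Poisson process $\eta$ whose intensity measure $\mu$ is invariant under time shifts. When convenient, we work with the Poisson process of all triples $(\xi_i,Z_i,\omega_i)$.

Some results concern the following models, indexed by $\beta\in(1,\infty]$.

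\medskip
\noindent$(\mathbf H_\beta)$ We have $h(t,z)=zh(t)$, $Z>0$ and $\PP(Z>z)\sim az^{-\alpha}$ as $z\to\infty$, where $a>0$ and $\alpha>1$. If $\beta<\infty$, then $h(t)=(1+t)^{-\beta}$ for $t\geq0$. If $\beta=\infty$, then $h$ is bounded, decays faster than every power, and is bounded away from zero on some interval.
\medskip

\noindent Up to the time unit and the scale of $Z$, this covers the power-law, exponential, uniform and triangular profiles of \cite{ahmed}. Power-law profiles were observed for video contents in \cite{crane}. We set $\gamma:=\alpha\beta$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model and on $C$, but not on the large parameters $n,x,y$ or on the content considered.

\subsection{Formal definition of the miss stream}

The \emph{gap} of a request $t\in\omega$ is the interval $(t-\tau(t),t)$ since the previous request in $\omega$, with $\tau(t):=\infty$ for the first request. A request is a miss if and only if it is the first one for its content, or at least $C$ other contents are requested in its gap. In particular, \emph{adding a content never turns a miss into a hit}.

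Define a finite measure on $(0,\infty]$ by $F(B):=\EE|\{t\in N:\tau(t)\in B\}|$. Both $(0,\infty)$ and $\{\infty\}$ have positive mass. The function
\[
g(t):=\EE\,\Leb(N+[0,t])=\int(\tau\wedge t)\,F(\mathrm d\tau)
\]
is continuous, strictly increasing and unbounded, and $\lambda g(t)\leq\rho t$. The number $X(t)$ of contents requested in an interval of length $t$ is Poisson with mean $\lambda g(t)$; we set $X(\infty):=\infty$. The eviction time $T_C$ satisfies $\PP(T_C\leq t)=\PP(X(t)\geq C)$, its approximation is $t_C=g^{-1}(C/\lambda)$, and the mean miss rate is
\[
m_0:=\EE M(1)=\lambda\int\PP(X(\tau)\geq C)\,F(\mathrm d\tau),
\]
see \cite{LT,OGS}. The intervals $I_j:=(j-1,j]$, $j\in\mathbb Z$, are called \emph{slots}.

We recall some facts about a general Poisson process $\eta$ with $\sigma$-finite intensity $\mu$. For an integrable functional $\Phi$, let $\Delta_\omega\Phi:=\Phi(\eta+\delta_\omega)-\Phi(\eta)$. Then
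\begin{equation}\label{poincare}
\int(\EE\Delta_\omega\Phi)^2\dd\mu\leq\Var\,\Phi\leq\int\EE(\Delta_\omega\Phi)^2\dd\mu,
\qquad
\EE|\Phi-\EE\Phi|\leq2\int\EE|\Delta_\omega\Phi|\dd\mu,
\end{equation}
see Chapter 18 in \cite{LP} and formula (1.13) in \cite{trauthwein}. If $\Delta_\omega\Phi\leq u$ and $\int(\Delta_\omega\Phi)^2\dd\mu\leq\sigma^2$ for positive constants $u,\sigma$, then Proposition 3.1 in \cite{wu} gives
\begin{equation}\label{wu}
\PP(\Phi-\EE\Phi>x)\leq\exp\Big(-\frac{x}{2u}\log\Big(1+\frac{ux}{\sigma^2}\Big)\Big),\qquad x>0.
\end{equation}
We also use the Mecke formula, and the Harris--FKG inequality, by which increasing functionals of $\eta$ are associated (Chapters 4 and 20 in \cite{LP}). Finally, if $V$ has mean $\theta$ and is either Poisson or a sum of independent indicators, then
\begin{equation}\label{poisson}
\PP(V\geq y)\leq\theta^y/y!\leq6\theta\,2^{-y}\qquad\text{for integers }y\geq1\vee6\theta,
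\end{equation}
and the first inequality holds for every integer $y\geq1$.

\subsection{Bursts of misses}

Let $Q$ be the number of requests in $I_1$. The following proposition shows that the cache multiplies the number of finite moments by $C+1$.

\begin{Proposition}\label{p:burst}
$(i)$ If $p\geq1$ and $\EE Q^p<\infty$, then $\EE M(1)^{(C+1)p}<\infty$. In particular, $\EE M(1)^{C+1}$ is always finite.

\noindent$(ii)$ Under $(\mathbf H_\beta)$, $\beta\in(1,\infty]$, we have $\PP(M(1)>x)\asymp x^{-(C+1)\alpha}$ as $x\to\infty$. The lower bound holds for an arbitrary policy.
\end{Proposition}

The proof is based on the next lemma, whose first part is a variant of the counting arguments in \cite{ST,RK}. For $k\geq1$ and a bounded interval $I$, let $R_k(I)$ be the number of requests in $I$ that are not for the $k$ contents most requested in $I$. It cannot decrease when requests are added. Set $q(y):=\mu\{|\omega\cap I_1|>y\}$.

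\begin{Lemma}\label{l:count}
$(i)$ For every request sequence, $M(I)\leq C+(C+1)R_C(I)$.

\noindent$(ii)$ If $p\geq1$ and $\EE Q^p<\infty$, then $\EE R_k(I_1)^{(k+1)p}<\infty$.

\noindent$(iii)$ Under $(\mathbf H_\beta)$ we have $q(y)\lesssim y^{-\alpha}$ and $\PP(R_k(I_1)>x)\lesssim x^{-(k+1)\alpha}$.
\end{Lemma}

\begin{proof}[Proof of Proposition \ref{p:burst}]
The upper bounds follow from the lemma. For the lower bound, choose $t_0\geq0$ and $t_1\in(0,1]$ such that $h$ is bounded away from zero on $[t_0,t_0+2t_1]$. For a constant $b\geq1$ consider the sets of pairs $(\xi,z)$
\begin{equation}\label{boxes}
\mathcal B_j:=[j-1-t_0-t_1,\,j-1-t_0)\times(bx,2bx].
\end{equation}
They are disjoint, and each contains at least $C+1$ contents with probability $\asymp x^{-(C+1)\alpha}$. Suppose that $\mathcal B_j$ does, select $C+1$ of these contents, and cut $(j-1,j-1+t_1]$ into $\lceil bx\rceil$ equal pieces. On these pieces the request rate of a selected content, multiplied by the length of a piece, lies between two positive constants that do not depend on $b$ or $x$. Hence, independently for different pieces, all the selected contents are requested in a piece with probability at least some $p_0>0$. Each such piece contains a download. With $b:=4/p_0$ and $x$ large, there are more than $x$ such pieces with probability at least $1/2$.
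\end{proof}

\begin{proof}[Proof of Lemma \ref{l:count}]
$(i)$ The requests counted by $R_C(I)$ cut $I$ into $R_C(I)+1$ stretches. At most $C$ contents are requested within a stretch, so each of them misses at most once there.

$(ii)$ If $R_k(I_1)>x$, then $k+1$ of the $X(1)$ contents requested in $I_1$ have more than $x/X(1)$ requests each. Summing over $(k+1)$-tuples of contents and using the Mecke formula, we get
\begin{equation}\label{Rtail}
\PP(R_k(I_1)>x)\leq\EE\Big[q\Big(\frac{x}{X(1)+k+1}\Big)^{k+1}\Big].
\end{equation}
Therefore, with $s:=(k+1)p$,
\[
\EE R_k(I_1)^s\leq\EE(X(1)+k+1)^s\int_0^\infty s\,(y^pq(y))^k\,y^{p-1}q(y)\dd y.
\]
This is finite, since both $y^pq(y)$ and $\int_0^\infty py^{p-1}q(y)\dd y$ are at most $\int|\omega\cap I_1|^p\dd\mu\leq\EE Q^p$.

$(iii)$ A content $(\xi,z)$ has on average $zH(\xi)$ requests in $I_1$, where $H(\xi):=\int_{I_1}h(t-\xi)\dd t$ is bounded and integrable. The contents with $zH(\xi)>y/6$ have intensity $\lesssim y^{-\alpha}\int H^\alpha$. By \eqref{poisson}, the others contribute at most $6\rho2^{-y}$ to $q(y)$. As $q$ is bounded, $q(y)\lesssim y^{-\alpha}$ for all $y>0$, and we conclude by \eqref{Rtail}.
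\end{proof}

\subsection{Variance and limit theorems}

We define the \emph{activity} of a content with mark $z$ as
\[
A(z):=\EE[\Leb(N+[0,1])\mid Z=z]=\int_0^\infty\Big(1-\e^{-\int_{u-1}^uh(s,z)\dd s}\Big)\dd u.
\]
It measures for how long the content is in demand. Let $S(\omega)$ be the set of indices of the slots met by $\omega$, and set
\[
D_n(\omega):=|S(\omega)\cap\{1,\dots,n\}|,\qquad v(n):=\int D_n^2\dd\mu.
\]
Note that $\int D_n\dd\mu=\lambda g(1)n$. We write $d_n(\xi,z)$ for the mean of $D_n$ given $(\xi,z)$. Finally, put $\nu(\mathrm d\tau):=\lambda\PP(X(\tau)=C-1)F(\mathrm d\tau)$ and
\begin{equation}\label{phi}
\varphi(\omega,B):=\sum_{t\in\omega\cap B}\PP(X(\tau(t))\geq C)+\int\Leb\big(B\cap(\omega+[0,\tau])\big)\,\nu(\mathrm d\tau),
\end{equation}
with $\varphi_n(\omega):=\varphi(\omega,(0,n])$. The two terms will turn out to be the mean numbers of misses that $\omega$ suffers and that it inflicts on other contents. The following propositions hold.

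\begin{Proposition}\label{p:var}
$(i)$ We have $\Var\,M(n)\asymp v(n)$ for $n\geq1$.

\noindent$(ii)$ If $\EE A(Z)^2<\infty$, then $\Var\,M(n)/n\to\sigma^2\in(0,\infty)$, and the processes
\[
\frac{M(\lfloor nt\rfloor)-m_0nt}{\sigma\sqrt n},\qquad t\in[0,1],
\]
converge in law, in the Skorokhod space, to a standard Brownian motion.

\noindent$(iii)$ If $\EE A(Z)^2=\infty$, then the miss stream is long-range dependent, i.e. $\Var\,M(n)/n\to\infty$. Moreover,
\[
\Var\Big(M(n)-\sum_{\omega\in\eta}\varphi_n(\omega)\Big)=o(\Var\,M(n))\qquad\text{and}\qquad\Var\,M(n)\sim\int\varphi_n^2\dd\mu.
\]
\end{Proposition}

\begin{Proposition}\label{p:stable}
Under $(\mathbf H_\beta)$, $\beta\in(1,\infty]$, we have $\EE A(Z)^2<\infty$ if and only if $\gamma=\alpha\beta>2$. If $\gamma<2$, then $\Var\,M(n)\asymp n^{3-\gamma}$ and
\[
\frac{M(n)-m_0n}{\kappa\,(\lambda an)^{1/\gamma}}\overset{law}{\longrightarrow}\mathcal S,\qquad\text{where}\quad
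\log\EE\e^{i\theta\mathcal S}=\int_0^\infty(\e^{i\theta x}-1-i\theta x)\,\gamma x^{-\gamma-1}\dd x.
\]
Here
\[
\kappa:=\frac{\Gamma(2-1/\beta)}{\beta}\int_0^\infty w(x)\,x^{1/\beta-2}\dd x\in(0,\infty),\qquad
w(x):=\PP(X(x)\geq C)+\int(x\wedge\tau)\,\nu(\mathrm d\tau).
\]
\end{Proposition}

The proofs rest on Lemma \ref{l:one}. Its point is that the effect of one content is controlled by the number of slots it meets, however many requests it has.

\begin{Lemma}\label{l:one}
There are random variables $Y_j(\omega)$, and identically distributed square integrable random variables $G_j$ not depending on $\omega$, with the following properties.

\noindent$(i)$ $\Delta_\omega M(\R)=\sum_jY_j(\omega)$ and $0\leq Y_j(\omega)\leq G_j\ind\{j\in S(\omega)\}$, where $\Delta_\omega M(\R)$ is the total number of misses created by adding $\omega$.

\noindent$(ii)$ The integer $B_n(\omega):=\Delta_\omega M(n)-\sum_{j=1}^nY_j(\omega)$ satisfies $\int\EE B_n^2\dd\mu\leq2C^3$.

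\noindent$(iii)$ For each $\varepsilon>0$ there is $K_\varepsilon$ such that $\Var\sum_{j\in S}Y_j(\omega)\leq\varepsilon|S|^2+K_\varepsilon|S|$ for all $\omega$ and $S\subseteq S(\omega)$.

\noindent$(iv)$ $\EE\Delta_\omega M(B)=\varphi(\omega,B)$ and $\varphi(\omega,\R)=\sum_{t\in\omega}w(\tau(t))$. Moreover, $w(x)\leq(C+1)\wedge2\rho x$.
\end{Lemma}

\noindent{\bf Example 1.} Let $h(t,z)=zL^{-1}\ind_{[0,L]}(t)$, as in the numerical study of \cite{LT}. Then $A\leq L+1$, so the miss count is asymptotically Gaussian whenever $0<\EE Z<\infty$. By contrast, $Q$ has infinite variance as soon as $\EE Z^2=\infty$.

\medskip
\noindent{\bf Remark 1.} Che's approximation amounts to replacing $w(x)$ by $\ind\{x>t_C\}$, and so $\kappa$ by $\kappa_{\rm Che}:=\beta^{-1}\Gamma(1-1/\beta)\,t_C^{1/\beta-1}$. This is wrong even for large caches. Indeed, for the power-law profile $F$ has on $(0,\infty)$ the positive, lower semi-continuous density
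\[
f(\tau)=\EE\int_0^\infty Z^2h(u)h(u+\tau)\,\e^{-Z\int_u^{u+\tau}h}\dd u,
\]
and $\nu$ has density $f/g'$ with respect to the law of $T_C$. Integrating in $x$ gives
\[
\kappa=\beta^{-1}\Gamma(1-1/\beta)\,\EE\big[T_C^{1/\beta-1}\big(1+\beta\,T_Cf(T_C)/g'(T_C)\big)\big].
\]
Let $C\to\infty$ with $C/\lambda$ fixed. Then $t_C$ is fixed and $T_C\to t_C$ in probability. By Fatou's lemma, $\liminf\kappa/\kappa_{\rm Che}\geq1+\beta t_Cf(t_C)/g'(t_C)>1$.

\begin{proof}[Proof of Proposition \ref{p:var}]
$(i)$ By \eqref{poincare} and Lemma \ref{l:one}$(i),(ii)$,
\[
\Var\,M(n)\leq2\,\EE[G_1^2]\,v(n)+4C^3\lesssim v(n).
\]
Conversely, $\Var\,M(n)\geq\int\varphi_n^2\dd\mu$ by \eqref{poincare} and Lemma \ref{l:one}$(iv)$. Choose $\ell\in(0,1]$ with $\nu([\ell,\infty))>0$. Using only the even or only the odd slots, we find at least $(D_n-1)/2$ requests of $\omega$ in $(0,n-1]$ at mutual distances greater than $1$. The second term of \eqref{phi} then gives $\varphi_n\geq\ell\,\nu([\ell,\infty))(D_n-1)/2$. Hence $D_n\lesssim\varphi_n+\ind\{D_n\geq1\}$ and $v(n)\lesssim\int\varphi_n^2\dd\mu+n$. Also $\varphi_n(\omega)\geq1$ if the first request of $\omega$ lies in $(0,n]$, so $\int\varphi_n^2\dd\mu\geq\lambda F(\{\infty\})n$. This proves $(i)$.

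Before turning to $(ii)$ and $(iii)$, note that by shift invariance
\begin{equation}\label{vn}
\frac{v(n)}n=\sum_{k\in\mathbb Z}\Big(1-\frac{|k|}n\Big)^+\mu\{0,k\in S(\omega)\}\ \uparrow\ \int\ind\{0\in S(\omega)\}|S(\omega)|\dd\mu=\lambda\int_0^1\EE|S(u+N)|^2\dd u.
\end{equation}
The quantities $|S(\omega)|$ and $\Leb(\omega+[0,1])$ are within a factor $2$ of each other. So, given $Z$, $|S(u+N)|$ is a sum of independent indicators with mean in $[A(Z)/2,2A(Z)]$. Thus the limit in \eqref{vn} is finite if and only if $\EE A(Z)^2<\infty$.

$(ii)$ The variables $M(I_j)$ are increasing functionals of $\eta$, so they form a stationary associated sequence. By $(i)$ and \eqref{vn}, the sum $\sigma^2:=\sum_{j\in\mathbb Z}\mathrm{Cov}(M(I_0),M(I_j))$ of their non-negative covariances lies in $(0,\infty)$. Every stationary associated sequence with this property satisfies the functional central limit theorem \cite{NW}.

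$(iii)$ The first claim follows from $(i)$ and \eqref{vn}. Adding $\omega$ changes $M(n)-\sum_{\omega'\in\eta}\varphi_n(\omega')$ by $\Delta_\omega M(n)-\EE\Delta_\omega M(n)$. By \eqref{poincare} and Lemma \ref{l:one}$(ii),(iii)$, the variance of this functional is at most
\[
2\varepsilon v(n)+2K_\varepsilon\lambda g(1)n+4C^3
\]
for each $\varepsilon>0$, and so is $o(v(n))$. Finally, $\Var\sum_{\omega\in\eta}\varphi_n(\omega)=\int\varphi_n^2\dd\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:stable}]
For $\beta<\infty$ we have $A(z)\asymp z^{1/\beta}$ as $z\to\infty$, and for $\beta=\infty$ we have $A(z)\lesssim1+z^{1/2}$. This gives the first claim. From now on $\gamma<2$, and hence $\alpha,\beta<2$. For a content $(\xi,z)$ we write $s:=z^{1/\beta}$, and $\|\cdot\|$ denotes the $L^2$ norm given $(\xi,z)$. We have $\PP(Z^{1/\beta}>x)\sim ax^{-\gamma}$ and $\big\||S(\omega)|\big\|\lesssim1+s$.

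\smallskip
\noindent\emph{Step 1: the variance.} For $u\geq0$ we have $d_n(-u,z)\leq\sum_{j=1}^n\big(1\wedge z(u+j)^{-\beta}\big)$. For $p>\alpha$ we have $\EE(1\wedge Zy^{-\beta})^p\lesssim y^{-\gamma}$. So, by Minkowski's inequality,
\begin{equation}\label{old}
\int_{-\infty}^0\EE\,d_n(\xi,Z)^p\dd\xi\lesssim\Big(\sum_{j=1}^nj^{(1-\gamma)/p}\Big)^p\lesssim n^{p+1-\gamma}.
\end{equation}
For $\xi\in(0,n]$ we have $d_n\lesssim(1+s)\wedge n$. Since $\|D_n\|^2\leq d_n^2+d_n$, this and \eqref{old} with $p=2$ give $v(n)\lesssim n^{3-\gamma}$. The contents with $\xi\in(-n,0]$ and $z>n^\beta$ have intensity $\asymp n^{1-\gamma}$ and satisfy $d_n\gtrsim n$. Hence $\Var\,M(n)\asymp v(n)\asymp n^{3-\gamma}$.

\smallskip
\noindent\emph{Step 2: the effect of a large content.} We claim that
\begin{equation}\label{lln}
\|\Delta_\omega M(\R)-\kappa s\|=o(s)\qquad\text{as }s\to\infty.
\end{equation}
The left side does not depend on $\xi$, so let $\xi=0$. By Lemma \ref{l:one}$(iii)$, $\|\Delta_\omega M(\R)-\varphi(\omega,\R)\|=o(s)$. By Lemma \ref{l:one}$(iv)$, adding one request to $\omega$ changes $\varphi(\omega,\R)$ by at most $2(C+1)$. Applying \eqref{poincare} to the Poisson process $\omega$, we see that the variance of $\varphi(\omega,\R)$ given $z$ is $O(z)=O(s^\beta)=o(s^2)$.

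It remains to compute the mean of $\varphi(\omega,\R)$. It equals $\int_0^\infty r(t)\,\EE w(\tau_t)\dd t$, where $r(t):=z(1+t)^{-\beta}$ and $\tau_t$ is the time since the last request before $t$. The requests in $[0,1]$ contribute at most $C+1+2\rho$. For $x\leq1\leq t$ we have $\PP(\tau_t>x)\leq\e^{-r(t)x}$. As $w(x)\lesssim x\wedge1$, the integrand is $\lesssim1\wedge r(t)$ for $t\geq1$. If $t=su$ and $s\to\infty$, then $r(t)\to u^{-\beta}$ and $\tau_t$ tends in law to an exponential variable with this rate. By dominated convergence, the mean divided by $s$ tends to
\[
\int_0^\infty\!\!\int_0^\infty u^{-2\beta}\e^{-xu^{-\beta}}w(x)\dd x\dd u=\kappa.
\]
This proves \eqref{lln}.

\smallskip
\noindent\emph{Step 3: reduction to a compound Poisson sum.} Put $b_n:=n^{1/\gamma}$ and
\[
\Phi:=M(n)-\kappa\sum_{i:\ \xi_i\in(0,n]}Z_i^{1/\beta}.
\]
The sum, centred and divided by $(\lambda an)^{1/\gamma}$, converges in law to $\mathcal S$ by the classical stable limit theorem. So it suffices to show that $\EE|\Phi-\EE\Phi|=o(b_n)$. Adding $(\xi,z,\omega)$ changes $\Phi$ by $B_n+U$, where
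\[
U:=\sum_{j=1}^nY_j(\omega)-\kappa s\ind\{0<\xi\leq n\}.
\]
Let $u(\xi,z):=\|U\|$, and let $\Phi'$ be the conditional mean of $\Phi$ given the contents with $u(\xi,z)>b_n$. We apply the upper variance bound in \eqref{poincare}, conditionally, to $\Phi-\Phi'$, and the $L^1$ bound to $\Phi'$. With Lemma \ref{l:one}$(ii)$ this yields
\[
\EE|\Phi-\EE\Phi|\leq b_n\big(\sqrt{\Theta_n}+2\Theta_n\big)+O(1),\qquad
\Theta_n:=\lambda\int_{-\infty}^n\EE\,\chi\Big(\frac{u(\xi,Z)}{b_n}\Big)\dd\xi,
\]
where $\chi(x):=x\wedge x^2$. We show that $\Theta_n\to0$, using $\chi(x+y)\leq4\chi(x)+4\chi(y)$ and $n=o(b_n^2)$.

For $\xi\leq0$ we have $u\lesssim d_n+\sqrt{d_n}$. Take $p\in(\alpha,\gamma)$. Since $\chi(x)\leq x^p$, by \eqref{old} these contents contribute
\[
\lesssim n^{(\gamma-1)(p/\gamma-1)}+n/b_n^2\to0.
\]
For $\xi\in(0,n]$ we have $u\lesssim1+s$. Note that $\EE\chi(\theta Z^{1/\beta})\lesssim\theta^\gamma$ for $\theta>0$, and fix $\varepsilon\in(0,1)$. The implicit constants below do not depend on $\varepsilon$. The contents with $\xi>(1-\varepsilon)n$ contribute $\lesssim\varepsilon$, and those with $s>b_n/\varepsilon$ contribute $\lesssim\varepsilon^{\gamma-1}$. For the remaining ones, write $U=\Delta_\omega M(\R)-\kappa s-\sum_{j>n}Y_j$. Their mean number of requests after time $n$ is
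\[
\lesssim z(\varepsilon n)^{1-\beta}\leq s\big(b_n/(\varepsilon^2n)\big)^{\beta-1},
\]
and $b_n/n\to0$. By \eqref{lln} and Lemma \ref{l:one}$(i)$, it follows that $u\leq K'_\varepsilon+\varepsilon s$ for large $n$, with a constant $K'_\varepsilon$. So they contribute $\lesssim\varepsilon^\gamma+o(1)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:one}]
Call a gap of a content of $\eta$ \emph{critical} if it is finite and exactly $C-1$ contents of $\eta$ are requested in it. The misses created by adding $\omega$ are the misses of $\omega$ itself, and the \emph{induced} misses, which end the critical gaps that meet $\omega$. Say that a gap $(t-\tau,t)$ covers $u$ if $t-\tau\leq u<t$. The critical gaps covering $u$ belong to distinct contents, which are all in the cache fed by $\eta$ at time $u$. Thus
\begin{equation}\label{critical}
\text{at most $C$ critical gaps cover any given time.}
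\end{equation}

$(i)$ Charge a miss of $\omega$ to the slot where it occurs. Charge an induced miss to the slot of the last preceding request of $\omega$, which lies in the gap. Let $Y_j(\omega)$ be the number of misses charged to $I_j$. It vanishes for $j\notin S(\omega)$. A miss charged to $I_j$ either occurs in $I_j$ or ends a critical gap covering $j$. Moreover, the value of $R_C(I_j)$ for $\eta+\delta_\omega$ is at most the value of $R_{C-1}(I_j)$ for $\eta$. So Lemma \ref{l:count}$(i)$ and \eqref{critical} give
\[
Y_j(\omega)\leq G_j:=2C+(C+1)R_{C-1}(I_j).
\]
By Lemma \ref{l:count}$(ii)$ with $p=1$, $G_j$ has $C\geq2$ finite moments.

$(ii)$ Let $[u-T(u),u]$ be the shortest interval ending at $u$ in which $C$ contents of $\eta$ are requested. A critical gap covering $u$ starts in this interval. Hence $B_n$ is the difference of two non-negative terms bounded by $C\ind\{\omega\text{ meets }[u-T(u),u]\}$, with $u=0$ and $u=n$ respectively. The mean $\mu$-measure of each of these events is
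\[
\EE\,\lambda g(T(u))=\int_0^\infty\PP(\mathrm{Poisson}(y)<C)\dd y=C.
\]

$(iii)$ It suffices to show that $\mathrm{Cov}(Y_i,Y_j)\to0$ as $|i-j|\to\infty$, uniformly in $\omega$. For $b>1$, let $\mathcal E_j$ be the event that at least $C$ contents of $\eta$ are requested in each of $(j-b,j-1]$ and $(j,j+b]$. On $\mathcal E_j$, every critical gap meeting $I_j$ has both ends in $J_j:=(j-b,j+b]$. Also, a request of $\omega$ in $I_j$ with no predecessor in $J_j$ is a miss. So $\widehat Y_j:=Y_j\ind_{\mathcal E_j}$ is a function of the contents of $\eta$ that meet $J_j$.

Let $\widetilde Y_j$ be the same function, evaluated after deleting the contents of $\eta$ that meet $J_i$. It is independent of $\widehat Y_i$. It is at most $G_j$, because $G_j$ is increasing in $\eta$. It equals $Y_j$ unless $\mathcal E_j$ fails or some content of $\eta$ meets both $J_i$ and $J_j$. The first event has small probability for large $b$. For fixed $b$, the probability of the second tends to zero as $|i-j|\to\infty$, by dominated convergence, since request sets are bounded. Neither event depends on $\omega$, and $G_j$ is square integrable. Hence $Y_i-\widehat Y_i$ and $Y_j-\widetilde Y_j$ are uniformly small in $L^2$, and the claim follows.

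$(iv)$ A request $t\in\omega$ misses with probability $\PP(X(\tau(t))\geq C)$. By the Mecke formula, the critical gaps $(t-\tau,t)$ have intensity $\mathrm dt\,\nu(\mathrm d\tau)$. This gives \eqref{phi}. The formula for $\varphi(\omega,\R)$ follows from $\Leb(\omega+[0,\tau])=\sum_{t\in\omega}(\tau(t)\wedge\tau)$. Finally, $\int\tau\,\nu(\mathrm d\tau)\leq C$ by \eqref{critical}, the mass of $\nu$ is at most $\rho$, and $\PP(X(x)\geq C)\leq\rho x$.
\end{proof}

\subsection{Large deviations and the backlog}

Suppose that we add to $\eta$ some $k$ contents with independent Poisson requests at deterministic, locally bounded rates $r_1(t),\dots,r_k(t)$. Let $\tau_l(t)\in(0,\infty]$ be the time since the last request for the $l$th of them. By the Mecke formula, the mean miss rate at time $t$ is
\begin{equation}\label{rate}
\EE\,\Psi_{r(t)}(\tau_1(t),\dots,\tau_k(t)),
\end{equation}
where
\[
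\Psi_r(x_1,\dots,x_k):=\lambda\int\PP\big(X(\tau)+|\{l:x_l<\tau\}|\geq C\big)F(\mathrm d\tau)+\sum_{i=1}^kr_i\,\PP\big(X(x_i)+|\{l:x_l<x_i\}|\geq C\big).
\]
For constant rates $r\in[0,\infty)^k$ the $\tau_l(t)$ are independent exponential variables, and we denote \eqref{rate} by $m(r)$. Let $m_k:=\sup_rm(r)$, the largest miss rate that $k$ permanent contents can cause. Then
\[
m_0<m_1\leq\dots\leq m_C\leq(C+1)\rho<m_{C+1}=\infty.
\]
Indeed, an added content has misses of its own and removes none. The bound on $m_C$ follows from Lemma \ref{l:count}$(i)$. Finally, $C+1$ contents with large rates are all requested in most short intervals. For $c>m_0$ we define
\[
k(c):=\min\{k:m_k>c\},\qquad\zeta(c):=\min\{k(c)(\alpha\beta-1),\ (C+1)\alpha-1\},
\]
and we set $\zeta^*:=\min\{(C+1)(\alpha\beta-1),\ (C+1)\alpha-1\}$.

\begin{Proposition}\label{p:ld}
Assume $(\mathbf H_\beta)$, $\beta\in(1,\infty]$, and let $c>m_0$. If $\beta<\infty$, assume also that $c\notin\{m_1,\dots,m_C\}$. Then
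\[
\lim_{n\to\infty}\frac{\log\PP(M(n)>cn)}{\log n}=-\zeta(c).
\]
For an arbitrary policy and any $c>0$, we have $\PP(M(n)>cn)\gtrsim n^{-\zeta^*}$ as $n\to\infty$.
\end{Proposition}

\begin{Corollary}\label{c:backlog}
Under the same assumptions, $\PP(W>x)=x^{-\zeta(c)+o(1)}$ as $x\to\infty$, whereas $\PP(W>x)\gtrsim x^{-\zeta^*}$ for an arbitrary policy. In particular, LRU has the best possible exponent if $\beta=\infty$, and also if $c>m_C$.
\end{Corollary}

The proof needs the following estimate, which is uniform in the size of the rates.

\begin{Lemma}\label{l:slow}
Let $b>0$. If $r_l(t)\leq r_l(u)\leq(1+1/b)r_l(t)$ for all $l\leq k$ and $u\in[t-b,t]$, then \eqref{rate} is at most $(1+1/b)^km_k+\lambda F((b,\infty))+k/b$.
\end{Lemma}

\noindent{\bf Remark 2.} In Example 1, Che's approximation allows at most $1+L/t_C$ misses per content, independently for different contents. It therefore predicts that the probability of exceeding the mean miss count by $\varepsilon n$ is exponentially small in $n$. With Pareto volumes the true decay is polynomial.

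\begin{proof}[Proof of Proposition \ref{p:ld}]
\emph{Step 1: lower bounds.} Take $x=cn$ in \eqref{boxes}. With probability $\asymp n^{1-(C+1)\alpha}$, one of $\mathcal B_1,\dots,\mathcal B_n$ contains $C+1$ contents. As in the proof of Proposition \ref{p:burst}, we get $\PP(M(n)>cn)\gtrsim n^{1-(C+1)\alpha}$ for an arbitrary policy.

Now let $\beta<\infty$ and $k=k(c)$. Choose $r\in[0,\infty)^k$ and $\varepsilon>0$ with $m(r)>c+2\varepsilon$. By the minimality of $k$, all $r_l$ are positive. For a large constant $b$, the sets
\[
\mathcal C_l:=\{(\xi,z):\ (b+l)n<-\xi\leq(b+l+1)n,\ \ 1<z/(r_l(bn)^\beta)\leq1+1/b\},\qquad l\leq k,
\]
are disjoint and have intensity $\asymp n^{1-\gamma}$. So with probability $\asymp n^{-k(\gamma-1)}$ each contains exactly one content. Condition on this event and on the pairs $(\xi,z)$ of these contents. The law of the other contents is within total variation distance $o(1)$ of the law of $\eta$, so we may replace them by a copy of $\eta$.

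On $[-n,n]$ the $l$th content has rate $r_l(1+O(1/b))$. Hence, for large $b$ and $n$, and uniformly in $t\in[0,n]$, the law of $\tau_l(t)$ is close in total variation to the exponential law with rate $r_l$. By \eqref{rate}, the conditional mean of $M(n)/n$ is then at least $c+\varepsilon$. These variables are uniformly integrable, since they are bounded by the average number of requests per slot. So they exceed $c$ with probability bounded away from zero, and $\PP(M(n)>cn)\gtrsim n^{-k(\gamma-1)}$.

For an arbitrary policy, use $C+1$ such sets, with rates so large that all $C+1$ contents are requested with probability at least $1/2$ in any given subinterval of $(0,n]$ of length $1/(4c)$. This gives $\PP(M(n)>cn)\gtrsim n^{-(C+1)(\gamma-1)}$.

\smallskip
We turn to the upper bound. If $\beta<\infty$, let $k=k(c)$. If $\beta=\infty$, let $k=1$ and replace $\beta$ by a finite value with $\beta>C+1$, which leaves $\min\{k(\gamma-1),(C+1)\alpha-1\}$ equal to $\zeta(c)$. After rescaling $Z$, in both cases a content of age $t$ has rate at most $z(1+t)^{-\beta}$. Fix $\varepsilon>0$ with $m_{k-1}+4\varepsilon<c$, and a small $\delta>0$. Call an event \emph{negligible} if its probability is $O(n^{-p})$ for every $p$. We have $M(n)\leq M'+M''$, where
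\[
M':=\sum_{j=1}^n\big(M(I_j)\wedge n^\delta\big),\qquad M'':=\sum_{j=1}^nM(I_j)\ind\{M(I_j)>n^\delta\}.
\]
Since $\zeta(c)\leq\zeta^*$ and $\delta$ is arbitrary, it suffices to prove
\begin{align}
\PP(M'>(m_{k-1}+3\varepsilon)n)&\lesssim n^{-k(\gamma-1-3\delta\gamma)},\label{moderate}\\
\PP(M''>\varepsilon n)&\lesssim n^{-\zeta^*+(C+1)\alpha\delta}\log n.\label{heavy}
\end{align}

\smallskip
\noindent\emph{Step 2: proof of \eqref{moderate}.} Let $\Phi$ be the value of $M'$ when all requests up to time $0$ are discarded. Discarding them turns at most $C$ hits into misses, so $M'\leq\Phi\leq M'+C$. Adding $\omega$ raises by at most $n^\delta$ each term of $\Phi$ whose slot is met by $\omega$. Every other new miss in $(0,n]$ ends a critical gap that covers the right end of such a slot. So, by \eqref{critical},
\begin{equation}\label{addone}
0\leq\Delta_\omega\Phi\leq(n^\delta+C)D_n(\omega).
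\end{equation}

Call a content \emph{large} if $d_n(\xi,z)>n^{1-3\delta}$. For $\xi\in(-n,n]$ this requires $z^{1/\beta}\gtrsim n^{1-3\delta}$, and for $\xi\leq-n$ it requires $z>n^{-3\delta}|\xi|^\beta$. Thus the number of large contents is Poisson with mean $\lesssim n^{1-\gamma+3\delta\gamma}$. The probability that there are $k$ or more is bounded by the right side of \eqref{moderate}. We therefore condition on the pairs $(\xi,z)$ of the large contents, and assume that there are at most $k-1$ of them. The estimates below are uniform in these pairs.

By \eqref{poisson}, the event that some content which is not large has $D_n>6n^{1-3\delta}$ is negligible. We delete such contents, and call $\eta'$ the Poisson process of the remaining contents that are not large. Let $\Phi'$ be the mean of $\Phi$ given the requests of the large contents. By \eqref{addone}, as a functional of $\eta'$, $\Phi$ satisfies \eqref{wu} for large $n$ with
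\[
u=12n^{1-2\delta},\qquad\sigma^2=2u\lambda g(1)n^{1+\delta}.
\]
For $x=\varepsilon n/2$ the exponent in \eqref{wu} is of order $n^\delta$. So $\{\Phi-\Phi'>\varepsilon n/2\}$ is negligible.

The variable $\Phi'$ is a function of $n$ independent arguments, namely the requests of the large contents in $I_1,\dots,I_n$. Changing the $j$th argument changes $\Phi'$ by at most $n^\delta+C$. Indeed, among the requests after time $j$, only the first one for each content can be affected, and at most $C$ of these are hits in either version. A function of $n$ independent arguments with differences bounded by $b'$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nb'^2))$ (McDiarmid's inequality, see \cite{BLM}). So $\{\Phi'-\EE\Phi>\varepsilon n/2\}$ is negligible.

Finally, $\EE\Phi$ can only grow if $\eta'$ is replaced by a full copy of $\eta$. If there is no large content, this gives $\EE\Phi\leq m_0n+C$. Otherwise $k\geq2$ and the profile is a power law. Choose $b$ so large that the bound of Lemma \ref{l:slow}, for at most $k-1$ contents, does not exceed $m_{k-1}+\varepsilon$. The rate of a large content satisfies the hypothesis of the lemma before the content is introduced, and also once its age exceeds a constant depending only on $b$ and $\beta$. So the lemma applies in all but $O(1)$ slots, and $\EE\Phi\leq(m_{k-1}+\varepsilon)n+O(n^\delta)$. This proves \eqref{moderate}.

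\smallskip
\noindent\emph{Step 3: proof of \eqref{heavy}.} Let $Q_j^*$ be the $(C+1)$th largest number of requests that a content receives in $I_j$. Outside a negligible event, at most $\log n$ contents are requested in each of $I_1,\dots,I_n$. Then $M(I_j)\leq C+(C+1)Q_j^*\log n$ by Lemma \ref{l:count}$(i)$. Moreover,
\[
\PP\big(\max_{1\leq j\leq n}Q_j^*>n\big)\leq n\,q(n)^{C+1}\lesssim n^{1-(C+1)\alpha}.
\]
Outside these two events, and for large $n$,
\[
M''\lesssim\log n\sum_yyV_y,\qquad V_y:=|\{1\leq j\leq n:Q_j^*\geq y\}|,
\]
where $y$ runs over the powers of $2$ in $[n^{\delta/2},n]$. It is thus enough to show that, uniformly in such $y$,
\begin{equation}\label{level}
\PP(yV_y>n/\log^3n)\lesssim n^{-\zeta^*+(C+1)\alpha\delta}.
\end{equation}

To a content $(\xi,z)$ attach the length $\ell:=(6z/y)^{1/\beta}$, so that $\PP(\ell>u)\lesssim y^{-\alpha}u^{-\gamma}$. By \eqref{poisson}, outside a negligible event, every content with at least $y$ requests in a slot $I_j$, $1\leq j\leq n$, has rate greater than $y/6$ somewhere in $I_j$. This forces $\ell>1$ and $j\in[\xi,\xi+\ell)$. Hence every $j$ counted by $V_y$ lies in at least $C+1$ of the intervals $[\xi,\xi+\ell)$ with $\ell>1$.

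Put $\ell_0:=1\vee(n^{1-\delta}/y)\in[1,n]$. Call an interval \emph{short} if $1<\ell\leq\ell_0$, and \emph{long} if $\ell>\ell_0$. A short interval contains at most $2\ell$ integers. The sum of $2y\ell$ over the short intervals with $|\xi|\leq n$ is compound Poisson. Its jumps are at most $2n^{1-\delta}$ and its mean is $\lesssim ny^{1-\alpha}\leq n^{1-\delta(\alpha-1)/2}$. By \eqref{wu}, the event that it exceeds $n/\log^3n$ is negligible.

Consequently, up to a negligible event, $yV_y>n/\log^3n$ implies that some integer in $[1,n]$ lies in $C+1$ long intervals. The next multiple of $\ell_0$ then lies in $C+1$ of the doubled long intervals $[\xi,\xi+2\ell)$. There are at most $2n/\ell_0$ such multiples. The number of doubled long intervals containing a given point is Poisson with mean
\[
2\lambda\,\EE[\ell\,\ind\{\ell>\ell_0\}]\lesssim y^{-\alpha}\ell_0^{1-\gamma}\leq n^{-\alpha(1-\delta)}\ell_0^{1+\alpha-\gamma},
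\]
where we used $y\ell_0\geq n^{1-\delta}$. So the probability in question is
\[
\lesssim\frac n{\ell_0}\Big(n^{-\alpha(1-\delta)}\ell_0^{1+\alpha-\gamma}\Big)^{C+1}.
\]
This is a monomial in $\ell_0$, so it is largest at $\ell_0=1$ or at $\ell_0=n$. Its values there are $n^{(C+1)\alpha\delta}$ times $n^{1-(C+1)\alpha}$ and $n^{-(C+1)(\gamma-1)}$, respectively. This proves \eqref{level}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:backlog}]
Choose $c'<c<c''$ so close to $c$ that Proposition \ref{p:ld} applies to both, with the exponent $\zeta(c)$. For $n=\lceil x/(c''-c)\rceil$, the event $M((-n,0])>c''n$ implies $W>x$. This gives the lower bounds, as Step 1 above applies to any interval of length $n$.

For the upper bound, let $n_0:=\lfloor x/c\rfloor$ and $n_{i+1}:=\lfloor cn_i/c'\rfloor$. For large $x$ this sequence grows geometrically. If $M((-t,0])>x+ct$ and $n_i$ is the first term with $n_i\geq t$, then $M((-n_i,0])>c'n_i$. Hence $\PP(W>x)\leq\sum_i\PP(M(n_i)>c'n_i)\leq x^{-\zeta(c)+o(1)}$.
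\end{proof}

\begin{proof}[Proof of Lemma \ref{l:slow}]
Write $r:=r(t)$. Obtain $\Psi^b\leq\Psi_r$ by restricting the integral in $\Psi_r$ to $(0,b]\cup\{\infty\}$ and multiplying the $i$th summand by $\ind\{x_i\leq b\}$. This function does not distinguish between values $x_l>b$. On $[0,b]$ the density of $\tau_l(t)$ is at most $(1+1/b)r_l\e^{-r_lx}$, and $\PP(\tau_l(t)>b)\leq\e^{-r_lb}$. So the mean of $\Psi^b$ is at most $(1+1/b)^km(r)$. The mean of the omitted terms is at most $\lambda F((b,\infty))+\sum_ir_i\e^{-r_ib}$, and $r_i\e^{-r_ib}\leq1/b$.
\end{proof}

\section{Networks of caches: the feed-forward case}

Consider LRU caches $1,\dots,K$ of sizes $C_1,\dots,C_K\geq1$, fed by an SNM with $0<\rho<\infty$. A \emph{route} is a non-empty increasing sequence of caches. Each request chooses its route independently, according to a fixed law. We only consider routes of positive probability, and assume that each cache lies on one of them. A request visits the caches of its route until it produces a hit, and each visited cache applies LRU. If there is no hit, the request reaches the repository. Lines and trees of caches are particular cases.

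The miss streams are well defined by induction on the index of the cache. Let $O_j$ be the number of requests that reach the repository in $I_j$, let $O(n):=O_1+\dots+O_n$, and let $W$ now be the backlog generated by these requests. The relevant size turns out to be
\[
C_*:=\min_{\text{routes }\pi}\ \max_{i\in\pi}C_i.
\]

\begin{Proposition}\label{p:net}
$(i)$ If $C_*\geq3$, then $\Var\,O(n)\lesssim v(n)$. If moreover $\EE A(Z)^2<\infty$, then $(O(n)-n\EE O_1)/\sqrt n$ converges in law to a centred, possibly degenerate, normal variable.

\noindent$(ii)$ Assume $(\mathbf H_\infty)$ with $h$ of bounded support, and let $c>\EE O_1$. Then, as $n,x\to\infty$,
\[
\PP(O(n)>cn)\asymp n^{1-(C_*+1)\alpha}\qquad\text{and}\qquad\PP(W>x)\asymp x^{1-(C_*+1)\alpha}.
\]
\end{Proposition}

\begin{proof}
We regard the routes of the requests as part of $\omega$, and begin with two observations. First, a request that reaches the repository has missed at a cache of size at least $C_*$. Applying Lemma \ref{l:count}$(i)$ to the inputs of these caches, we get
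\begin{equation}\label{netbound}
O_j\leq\overline O_j:=\big(1+R_{C_*}(I_j)\big)\sum_{i=1}^K(C_i+1).
\end{equation}
Second, the network forgets its state. The contents with exactly one request arrive on each route as a Poisson process of positive rate, and they miss everywhere. Starting at time $u$, consider $K$ successive stages, each lasting until every route has carried $\max_iC_i$ such contents. Let $\Lambda(u)$ be the end of the last stage, so that $\Lambda(u)-u$ has an exponentially decaying tail. Take two copies of the network, with different pasts, that receive the same requests after time $u$. If the caches $1,\dots,i-1$ agree from the start of stage $i$, then so do the inputs of cache $i$. This cache sees at least $C_i$ distinct contents in stage $i$, so its states agree from the end of that stage. By induction, the two copies agree from time $\Lambda(u)$ on.

$(i)$ It follows that $\Delta_\omega O_i=0$ unless $\Lambda(j)>i-1$ for some $j\in S(\omega)$ with $j\leq i$. By \eqref{netbound}, $|\Delta_\omega O_i|\lesssim1+R_{C_*-1}(I_i)$, and this bound has a finite third moment by Lemma \ref{l:count}$(ii)$. By H\"older's inequality there is $\theta>0$ such that
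\begin{equation}\label{ai}
\|\Delta_\omega O_i\|_{L^2}\lesssim a_i(\omega):=\sum_{j\in S(\omega),\,j\leq i}\e^{-\theta(i-j)}.
\end{equation}
We have $\sum_{i=1}^na_i\lesssim D_n+a_0$, and $a_0$ is bounded and $\mu$-integrable. So \eqref{poincare} gives $\Var\,O(n)\lesssim v(n)$.

For an integer $b\geq1$, let $O_i^b$ be the value of $O_i$ when the contents whose request sets have diameter greater than $b$ are deleted, and the network starts empty at time $i-b$. The sequence $(O_i^b)_i$ is stationary, square integrable and finitely dependent, so it satisfies the central limit theorem. It also satisfies \eqref{ai}, uniformly in $b$, by the same argument. Put $\epsilon_i^b(\omega):=\|\Delta_\omega(O_i-O_i^b)\|_{L^2}\lesssim a_i(\omega)$.

Almost surely there is $u$ with $\Lambda(u)\leq-1$, and finitely many contents are requested in $(u,0]$. Hence $O_0^b=O_0$ for all large $b$, with or without $\omega$, and $\epsilon_0^b(\omega)\to0$ by dominated convergence. By \eqref{poincare} and shift invariance,
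\[
\frac1n\Var\sum_{i=1}^n(O_i-O_i^b)\leq\int\epsilon_0^b\sum_{i\in\mathbb Z}\epsilon_i^b\dd\mu\lesssim\int\epsilon_0^b(\omega)\,|S(\omega)|\dd\mu.
\]
If $\EE A(Z)^2<\infty$, then $\int a_0|S|\dd\mu<\infty$ by \eqref{vn}. So the right side tends to zero as $b\to\infty$, and the central limit theorem passes from $(O_i^b)$ to $(O_i)$.

$(ii)$ Define $U_j:=O_j$ if $\Lambda(j-b)\leq j-1$, and $U_j:=\overline O_j$ otherwise. Then $O_j\leq U_j\leq\overline O_j$, and we may fix $b$ so large that $\EE U_1<c$. In the first case $O_j$ is determined by the requests in $(j-b,j]$. As $h$ has bounded support, $(U_j)$ is therefore stationary and finitely dependent. So $U_1+\dots+U_n$ splits into a fixed number of sums of independent copies of $U_1$. By Lemma \ref{l:count}$(iii)$, $U_1$ is square integrable and
\[
\PP\big(\max_{1\leq j\leq n}U_j>\delta n\big)\lesssim n^{1-(C_*+1)\alpha}\qquad\text{for each fixed }\delta>0.
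\]
After truncation at $\delta n$, each of the sums exceeds its mean by $\varepsilon n$ with probability $O(n^{-\varepsilon/(2\delta)})$. This follows from Bennett's inequality \cite{BLM}, which gives the bound \eqref{wu} for a sum of independent variables that are at most $u$ and have total second moment at most $\sigma^2$. Taking $\varepsilon$ small, and then $\delta$ small, proves the upper bound.

For the lower bound, take a route whose caches all have size at most $C_*$. Suppose that, during some interval, the requests for $C_*+1$ given contents all use this route and consist of exactly $K+1$ rounds in the same cyclic order. Whatever the other contents do, these requests miss at the first cache of the route from round $2$ on, at the second cache from round $3$ on, and so forth. Thus the last round reaches the repository. Now use the sets \eqref{boxes} with $x=cn$, selecting $C_*+1$ contents. In each piece the above pattern has probability bounded below, uniformly in $b$ and $x$. The argument of Proposition \ref{p:burst} then gives $\PP(O(n)>cn)\gtrsim n^{1-(C_*+1)\alpha}$. The bounds on $W$ follow as in Corollary \ref{c:backlog}.
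\end{proof}

\noindent{\bf Remark 3.} In the setting of part $(ii)$, cache sizes do not add along a route. Any number of caches of size $C$ in series have the backlog exponent $(C+1)\alpha-1$ of a single one, whereas pooling $K$ of them gives $(KC+1)\alpha-1$.

\section{Illustrations}

Table \ref{table} evaluates the results of Section 3 for $\alpha=1.8$ and $C=10240$, one of the parameter pairs considered in \cite{LT}. In every row, the number of requests that reach the cache in a time unit has infinite variance.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Profile & $\Var\,M(n)$ & Limit law & $\zeta(c)$ for $m_0<c<m_1$\\
\hline
uniform or exponential & $\asymp n$ & normal & $18432.8$\\
power law, $\beta=3$ & $\asymp n$ & normal & $4.4$\\
power law, $\beta=1.4$ & $\asymp n$ & normal & $1.52$\\
power law, $\beta=1.05$ & $\asymp n^{1.11}$ & $1.89$-stable & $0.89$\\
\hline
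\end{tabular}
\caption{Behaviour of the miss stream for $\alpha=1.8$ and $C=10240$.}\label{table}
\end{table}

With short-lived contents, a cache of realistic size makes the backlog exponent enormous. With a power-law profile, the order of the variance and the type of the limit law do not depend on $C$ at all. The backlog exponent is then governed by the spare capacity of the link: it rises by $\alpha\beta-1$ for each threshold $m_k$ that $c$ passes, until it reaches $\zeta^*$.

All these statements are asymptotic in $n$ or $x$ at a fixed cache size, and our constants are not uniform in $C$. We have not determined the limit law when $\alpha\beta=2$, nor the exponent at the capacities $c=m_k$ for a power-law profile.

\begin{thebibliography}{99}
\small

\bibitem{ahmed} M. Ahmed, S. Traverso, P. Giaccone, E. Leonardi and S. Niccolini. Analyzing the performance of LRU caches under non-stationary traffic patterns. arXiv:1301.4909, 2013.

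\bibitem{bai} G. Bai and C. Williamson. Time-domain analysis of Web cache filter effects. {\em Performance Evaluation} 58, 285--317, 2004.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. {\em Concentration Inequalities}. Oxford University Press, Oxford, 2013.

\bibitem{che} H. Che, Y. Tung and Z. Wang. Hierarchical Web caching systems: modeling, design and experimental results. {\em IEEE JSAC} 20, 1305--1314, 2002.

\bibitem{crane} R. Crane and D. Sornette. Robust dynamic classes revealed by measuring the response function of a social system. {\em PNAS} 105, 15649--15653, 2008.

\bibitem{fagin} R. Fagin. Asymptotic miss ratios over independent references. {\em J. Comput. System Sci.} 14, 222--250, 1977.

\bibitem{fay} G. Fa\"y, B. Gonz\'alez-Ar\'evalo, T. Mikosch and G. Samorodnitsky. Modeling teletraffic arrivals by a Poisson cluster process. {\em Queueing Systems} 54, 121--140, 2006.

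\bibitem{FK} S. Foss and D. Korshunov. On large delays in multi-server queues with heavy tails. {\em Math. Oper. Res.} 37, 201--218, 2012.

\bibitem{fricker} C. Fricker, P. Robert and J. Roberts. A versatile and accurate approximation for LRU cache performance. {\em Proceedings of ITC}, 2012.

\bibitem{JK} P.R. Jelenkovi\'c and X. Kang. Characterizing the miss sequence of the LRU cache. {\em SIGMETRICS Perform. Eval. Rev.} 36, 119--121, 2008.

\bibitem{jiang} B. Jiang, P. Nain and D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. arXiv:1707.06204, 2017.

\bibitem{KMS} C. Kl\"uppelberg, T. Mikosch and A. Sch\"arf. Regular variation in the mean and stable limits for Poisson shot noise. {\em Bernoulli} 9, 467--496, 2003.

\bibitem{LP} G. Last and M. Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, Cambridge, 2017.

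\bibitem{LT} E. Leonardi and G.L. Torrisi. Modeling Least Recently Used caches with Shot Noise request processes. {\em SIAM J. Appl. Math.} 77, 361--383, 2017. arXiv:1411.4759.

\bibitem{NW} C.M. Newman and A.L. Wright. An invariance principle for certain dependent sequences. {\em Ann. Probab.} 9, 671--675, 1981.

\bibitem{OGS} F. Olmos, C. Graham and A. Simonian. Cache miss estimation for non-stationary request processes. {\em Stochastic Systems} 8, 75--90, 2018.

\bibitem{RK} E.J. Rosensweig and J. Kurose. A network calculus for cache networks. {\em IEEE INFOCOM}, 2013.

\bibitem{ST} D.D. Sleator and R.E. Tarjan. Amortized efficiency of list update and paging rules. {\em Comm. ACM} 28, 202--208, 1985.

\bibitem{trauthwein} T. Trauthwein. Quantitative CLTs on the Poisson space via Skorohod estimates and $p$-Poincar\'e inequalities. arXiv:2212.03782, 2022.

\bibitem{traverso} S. Traverso et al. Temporal locality in today's content caching: why it matters and how to model it. {\em ACM Comput. Comm. Rev.} 43, 5--12, 2013.

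\bibitem{wu} L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. {\em Probab. Theory Related Fields} 118, 427--438, 2000.

\bibitem{ZBM} B. Zwart, S. Borst and M. Mandjes. Exact asymptotics for fluid queues fed by multiple heavy-tailed on-off flows. {\em Ann. Appl. Probab.} 14, 903--957, 2004.

\end{thebibliography}
\end{document}
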